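# Admissibility of worst-case models for CIR bridges: sharp universal thresholds and application to a fish count model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropy-penalized upper and lower bounds for the total count of a Cox–Ingersoll–Ross (CIR) bridge have been formulated as optimization problems over drifts that satisfy the Novikov condition. Optimal drifts were known to exist for small ambiguity aversion. We determine how far this result can be extended. Let $\psi_c$ be the critical exponential moment of the total count. The upper-bounding problem loses its maximizer at an ambiguity aversion $\psi_+$, and the lower-bounding problem loses its minimizer at $\psi_-$, where

$$\big(1-e^{-4\pi/(3\sqrt3)}\big)\psi_c\le\psi_+\le\psi_c,\qquad \big(e^{2\pi/(3\sqrt3)}-1\big)\psi_c\le\psi_-\le3\psi_c .$$

These bounds hold for all positive continuous time-dependent coefficients. They also hold for finite networks of bridges with nonnegative coupling and independent noises, and for scalar Volterra square-root processes with completely monotone kernels. All four constants are optimal, already for single bridges. For a published fish count model, the certified range of the upper-bounding problem becomes 21 times larger, while four of the ten tabulated worst-case models are shown to be inadmissible.

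## 1. Introduction

### 1.1 Background

In the approach of Hansen and Sargent [1], a misspecified stochastic differential equation (SDE) is a benchmark SDE with an extra drift, penalized by relative entropy. The drift must define a change of measure. The usual way to ensure this is to admit only drifts that satisfy the Novikov condition [2].

Yoshioka introduced the CIR bridge as a model of diurnal fish migration [3] and applied this approach to its total count [4]. For constant reversion $r$ and noise intensity at most $\bar\sigma$, Proposition 1 in [4] gives an admissible maximizer when the ambiguity aversion $\psi$ satisfies

$$\bar\sigma^2\psi<r/2. \tag{1}$$

For the fitted model this means $\psi<0.675$, whereas the associated Riccati equation was observed to blow up only near $\psi=15.8$. A later extension to river networks also uses a sufficient smallness condition [5].

Two separate questions lie in this gap. The first is when the value is finite. This is a question about exponential moments, for which classical tools are available [6,7]. The second is when the optimal drift is admissible. It leads to a second Riccati equation, forced by the square of the solution of the first, and is the subject of this paper.

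Changes of measure in square-root models can be justified without the Novikov condition [8], but such arguments do not say when the condition holds. In control problems, exponential integrability of the drift is often checked by replacing the Riccati solution with its supremum norm, as in Han and Wong [9]. This gives model-dependent sufficient conditions. Lee [10] recently found exact Novikov boundaries in a different setting, namely the removal of the drift of a scalar diffusion with constant volatility. We know of no earlier sharp comparison between the Novikov threshold of a worst-case drift and the explosion threshold.

### 1.2 Aim and contribution

We aim to find the best such comparison. Our contributions are as follows.

- **Universal bounds (Proposition 2).** For the models of Section 2.1, the ratio $\psi_+/\psi_c$ lies in $[0.9109\ldots,1]$ and $\psi_-/\psi_c$ lies in $[2.3508\ldots,3]$. The constants do not depend on the coefficients, the dimension, or the memory kernel. The models include multidimensional and non-Markovian ones, two directions suggested in [4].
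- **Limits of improvement (Proposition 3).** Two explicit families of single bridges show that none of the four constants can be improved. Moreover, for every single bridge, each of the two problems has an interval of $\psi$ on which the value is finite but not attained.
- **Application (Section 4).** We decide the admissibility of every worst-case model tabulated in [4].

The main tool is an explicit concave function that turns two solutions of the first Riccati equation into a supersolution of the second. This is an instance of the Bellman function method [11].

### 1.3 Structure of this paper

**Section 2** defines the models and problems. **Section 3** states the results, **Section 4** applies them, and **Section 5** concludes. The proofs are in the **Appendix**.

## 2. Square-root models and their misspecification

### 2.1 Formulation

Let $B$ be an $n$-dimensional standard Brownian motion on a filtered probability space satisfying the usual conditions. We consider two classes of nonnegative processes.

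**Model B (bridges).** Let $X_0=0$ and, for $0\le t<1$ and $1\le i\le n$,

$$dX^i_t=\Big(a^i_t-h^i_tX^i_t+\sum_{j\ne i}b^{ij}_tX^j_t\Big)dt+\sqrt{2q^i_tX^i_t}\,dB^i_t,\qquad h^i_t=\frac{r^i_t}{1-t},\quad q^i_t=\frac{(\sigma^i_t)^2h^i_t}{2}. \tag{2}$$

Here $a^i,r^i,\sigma^i>0$ and $b^{ij}\ge0$ are continuous on $[0,1]$. We take the nonnegative strong solution given by the Yamada–Watanabe theory. The case $n=1$, called a *single bridge*, is the model of [4]. We write $\Phi(t,s)$ for the fundamental matrix of the linear part of the drift.

**Model V (Volterra processes).** Let $n=1$, let $x_0,a,r,\sigma>0$ be constants, set $q=\sigma^2/2$, and let

$$X_t=x_0+\int_0^tK(t-s)\big((a-rX_s)\,ds+\sqrt{2qX_s}\,dB_s\big).$$

The kernel $K\ne0$ is completely monotone. It has the standard regularity $\int_0^\delta K^2dt+\int_0^T(K(t+\delta)-K(t))^2dt=O(\delta^\gamma)$ for some $\gamma\in(0,2]$ and all $T$. The kernels $t^{H-1/2}$, $0<H\le1/2$, are examples. A nonnegative continuous weak solution exists [12, Theorem 6.1], and we fix one.

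Let $\rho_\lambda$ solve $\rho_\lambda+\lambda K*\rho_\lambda=\lambda K$. For $\lambda>0$, this function is completely monotone with integral at most one [13, Theorem 5.3.1]. We set $\Phi(t,s)=\rho_r(t-s)/r$.

In both models, variation of constants gives

$$X_t=m_t+\int_0^t\Phi(t,s)\,dN_s,\qquad m_t=\mathbb E[X_t],\quad dN^i_s=\sqrt{2q^i_sX^i_s}\,dB^i_s. \tag{3}$$

In Model B, $m_t=\int_0^t\Phi(t,s)a_s\,ds$. In Model V, (3) is [12, Lemma 4.2], and $m_t$ is a convex combination of $x_0$ and $a/r$.

We regard vector-valued functions of time as functions on $(0,1)\times\{1,\dots,n\}$, with pointwise products and inequalities. Set

$$X(f)=\int_0^1f_t\cdot X_t\,dt,\qquad m(f)=\int_0^1f_t\cdot m_t\,dt,\qquad(\mathcal Kf)_t=\int_t^1\Phi(s,t)^\top f_s\,ds.$$

The total count is $I=X(1)$. Define

$$\Lambda(\beta)=\ln\mathbb E[e^{\beta I}],\qquad\psi_c=\sup\{\beta:\Lambda(\beta)<\infty\}.$$

### 2.2 Modeling uncertainties

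For a progressively measurable drift $u$ and $k>1/2$, consider the condition

$$\mathbb E\Big[\exp\Big(\frac{k^2}{2}\int_0^1|u_t|^2dt\Big)\Big]<\infty. \tag{N$_k$}$$

The Novikov condition is $(\mathrm N_1)$. Under it,

$$\mathcal E(u)=\exp\Big(\int_0^1u_t\cdot dB_t-\frac12\int_0^1|u_t|^2dt\Big)$$

is the density of a probability measure $\mathbb Q(u)$. We call $u$ *admissible* if it satisfies $(\mathrm N_1)$ and the relative entropy $R(u)=\frac12\mathbb E_{\mathbb Q(u)}[\int_0^1|u_t|^2dt]$ is finite. Let

$$J_\beta(u)=\beta\,\mathbb E_{\mathbb Q(u)}[I]-R(u).$$

The upper and lower bounds of [4] are

$$H(0,0)=\frac1\psi\sup_uJ_\psi(u),\qquad G(0,0)=-\frac1\psi\sup_uJ_{-\psi}(u),$$

with suprema over admissible drifts. Thus $\beta=\psi$ is the upper-bounding problem and $\beta=-\psi$ is the lower-bounding problem.

## 3. Admissibility thresholds

### 3.1 Overview

The first proposition identifies the only possible optimizer. Its content is standard (compare [7,12,14]), but we include a proof that covers the singular coefficients.

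***Proposition 1***

*In Models B and V, $\psi_c>0$. For each $\beta<\psi_c$, there is a deterministic solution $p^\beta$ of*

$$p=\mathcal K(\beta+qp^2) \tag{4}$$

*such that $u^\beta=p^\beta\sqrt{2qX}$ satisfies $\mathcal E(u^\beta)=e^{\beta I-\Lambda(\beta)}$. On each side of $\beta=0$, $|p^\beta|$ is nondecreasing in $|\beta|$.*

*Moreover, $\sup_uJ_\beta(u)=\Lambda(\beta)$, and the supremum is attained if and only if $u^\beta$ satisfies $(\mathrm N_1)$. In Model B, the supremum is infinite for $\beta>\psi_c$.*

For a single bridge, $p^\beta/\beta$ is the function $A$ of [4]. Define

$$\psi_+(k)=\sup\{\psi\in[0,\psi_c):u^{\psi}\text{ satisfies }(\mathrm N_k)\},\qquad\psi_-(k)=\sup\{\psi\ge0:u^{-\psi}\text{ satisfies }(\mathrm N_k)\},$$

and put $\psi_\pm=\psi_\pm(1)$. By monotonicity, a maximizer exists for $\psi<\psi_+$ and does not exist for $\psi_+<\psi<\psi_c$. A minimizer exists for $\psi<\psi_-$ and does not exist for $\psi>\psi_-$.

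### 3.2 Universal bounds

For $k>1/2$, set

$$\omega=\sqrt{k^2-\tfrac14},\qquad\alpha=\arccos\frac1{2k},\qquad c_+(k)=1-e^{-(\pi-\alpha)/\omega},\qquad c_-(k)=e^{\alpha/\omega}-1.$$

For $k=1$, these constants are

$$c_+=1-e^{-4\pi/(3\sqrt3)}=0.9109\ldots,\qquad c_-=e^{2\pi/(3\sqrt3)}-1=2.3508\ldots.$$

The next two propositions are our main results.

***Proposition 2***

*In Models B and V, $\psi_\pm(k)\ge c_\pm(k)\psi_c$ for every $k>1/2$. For the Novikov condition,*

$$c_+\psi_c\le\psi_+\le\psi_c,\qquad c_-\psi_c\le\psi_-\le3\psi_c. \tag{5}$$

***Remark 1.*** No positive constants of this kind exist for general performance indices. Let $I$ instead be the indicator of a Brownian event with probability in $(0,1)$, so that $\psi_c=\infty$. The logarithm of the density process of the tilted measure is a time-changed Brownian motion with drift $-1/2$, absorbed at the ends of an interval of length $|\beta|$. The absorption time is $\int_0^1|u_t|^2dt$, and its critical exponential moment is $\frac18+\frac{\pi^2}{2\beta^2}$. Hence $(\mathrm N_1)$ fails for $|\beta|>2\pi/\sqrt3$.

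### 3.3 Limits of improvement

***Proposition 3***

*Consider single bridges.*

*(a) Fix constants $a,r>0$ and a continuous function $\chi\ge0$ on $\mathbb R$ with support in $[0,1]$ and integral one. For $0<\varepsilon<1/2$, let*

$$\sigma_t^2=\frac2r\Big(\varepsilon+\frac{1-t}{\varepsilon}\,\chi\Big(\frac{1/2-t}{\varepsilon}\Big)\Big). \tag{6}$$

*Then $\psi_\pm(k)/\psi_c\to c_\pm(k)$ as $\varepsilon\to0$, for every $k>1/2$.*

*(b) For constant $a,r$ and $\sigma=1$, we have $\psi_+/\psi_c\to1$ and $\psi_-/\psi_c\to3$ as $r\to\infty$.*

*(c) Every single bridge satisfies $\psi_+<\psi_c<\infty$ and $\psi_-<\infty$.*

A short burst of noise is therefore the least favorable case for admissibility, and fast reversion is the most favorable. By (c), the existence result of [4] can never be extended up to the blow-up point. Its lower-bounding counterpart cannot be extended to all $\psi$, although the Riccati equation for that problem never blows up.

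Let $j_r$ be the first positive zero of the Bessel function of the first kind of order $r$. We obtain explicit conditions of the form (1).

***Corollary 1***

*Consider a single bridge with constant $r$, and let $\bar\sigma=\max_t\sigma_t$. Then $\psi_c\ge j_r^2/(2r\bar\sigma^2)$, with equality for constant $\sigma$. Hence the upper-bounding ($+$) or lower-bounding ($-$) problem has an optimizer whenever*

$$\bar\sigma^2\psi<c_\pm\frac{j_r^2}{2r}. \tag{7}$$

*For every $r$, this statement becomes false if $c_+$ is replaced by $1$, or $c_-$ by a number larger than $3$.*

***Remark 2.*** The formulation in [4] also requires pinning and pathwise uniqueness for the distorted SDE. This does not affect our conclusions. Pinning is preserved by equivalent measures. The drifts $u^\beta$ and their stopped versions, which approximate the supremum, give square-root SDEs with affine drift before and after one stopping time, so pathwise uniqueness holds for them.

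## 4. Application

### 4.1 Target model

We use the single bridge of [4] for juvenile *Plecoglossus altivelis* in the Nagara River, with $a=0.03673$, $r=0.7100$, and $\sigma=0.7252$. Here $j_r=3.4357\ldots$, so Corollary 1 gives $15.80<\psi_c<15.81$. This agrees with the blow-up observed in [4].

### 4.2 Results and discussion

Proposition 2 and a direct check at $\psi=15$, given at the end of the Appendix, yield

$$14.39<\psi_+\le15,\qquad37.1<\psi_-<47.5.$$

The certified range for the upper-bounding problem is more than 21 times the range (1), and it cannot be enlarged by another 5%. **Table 1** classifies the cases in Tables 1 and 2 of [4].

**Table 1.** Existence of an admissible optimizer for the fitted model.

| Problem | Optimizer exists | Finite value, no optimizer |
|---|---|---|
| Upper-bounding | $\psi=5,\ 10,\ 13,\ 14$ | $\psi=15$ |
| Lower-bounding | $\psi=5,\ 10$ | $\psi=50,\ 100,\ 400$ |

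The numbers reported in [4] remain meaningful in all ten cases. By Proposition 1, they describe the measure with density $e^{\beta I-\Lambda(\beta)}$, which is a limit of admissible models. In the four cases of the last column, that measure itself lies outside the admissible class.

## 5. Conclusion

We found the optimal constants relating Novikov admissibility to moment explosion for CIR bridges, and showed that the same constants apply throughout Models B and V. Imposing the Novikov condition costs less than 9% of the interval $(0,\psi_c)$ in the upper-bounding problem. In the lower-bounding problem, it excludes the optimizer for every $\psi>3\psi_c$, so a larger class of drifts is needed there. Models with jumps and penalties other than relative entropy are not covered by our analysis.

## Appendix

We begin with three lemmas. Relations between deterministic functions are understood almost everywhere.

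***Lemma 1***

*(a) The operator $\mathcal K$ is positive and bounded on $L^1(m)$. We have $\mathcal K1>0$, and both $\mathcal K1$ and $q\mathcal K1$ are bounded.*

*(b) For $\lambda>0$, there are bounded integral operators $\mathcal R_\lambda$ on $L^1(m)$ with nonnegative kernels such that*

$$\mathcal R_\lambda=\lambda\mathcal K(1-\mathcal R_\lambda)=\lambda(1-\mathcal R_\lambda)\mathcal K, \tag{8}$$

*and $\mathcal R_\lambda f\to f$ in $L^1(m)$ as $\lambda\to\infty$.*

*(c) Suppose that $g=f+q(\mathcal Kg)^2$, where $g$ and $q(\mathcal K|g|)^2$ belong to $L^1(m)$. Then*

$$e^{X(f)}=e^{m(g)}\mathcal E(u),\qquad u=(\mathcal Kg)\sqrt{2qX}. \tag{9}$$

***Proof of Lemma 1***

In Model B, $\Phi$ is nonnegative with positive diagonal, and it is dominated entrywise by the fundamental matrix of $b$. Thus $0<(\mathcal K1)_t\le C(1-t)$, so $q\mathcal K1$ is bounded. Since $\Phi(s,t)m_t\le m_s$ for $t\le s$, the operators

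$$(T_\tau f)_t=\Phi(t+\tau,t)^\top f_{t+\tau}1_{\{t+\tau<1\}}$$

form a positive contraction semigroup on $L^1(m)$. It is strongly continuous on compactly supported continuous functions, and hence on $L^1(m)$. We have $\mathcal K=\int_0^\infty T_\tau\,d\tau$. With $\mathcal R_\lambda=\int_0^\infty\lambda e^{-\lambda\tau}T_\tau\,d\tau$, equation (8) is the resolvent identity, and $\mathcal R_\lambda f\to f$.

In Model V, $m$ is bounded above and away from zero, and $\rho_r$ is positive and integrable. This gives (a). Define $\mathcal R_\lambda$ like $\mathcal K$, with $\lambda\rho_{r+\lambda}/(r+\lambda)$ in place of $\rho_r/r$. The two kernels have Laplace transforms $\lambda\hat K/(1+(r+\lambda)\hat K)$ and $\hat K/(1+r\hat K)$, which gives (8). The first kernel is nonnegative, has mass at most one, and its transform tends to one. It is therefore an approximate identity.

For (c), equation (3) and the stochastic Fubini theorem give

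$$X(g)=m(g)+\int_0^1\mathcal Kg\cdot dN$$

for bounded $g$ vanishing near $t=1$. Dominated convergence and the Itô isometry extend this to the stated $g$. Subtracting $X(q(\mathcal Kg)^2)=\frac12\int_0^1|u|^2dt$ gives (9). □

Set $C_0=\sup q(\mathcal K1)^2<\infty$. A function $g$ with values in $[0,\infty]$ is a *supersolution for $f$* if $g\ge f+q(\mathcal Kg)^2$. The next lemma is a version of the minimal-solution criterion of [7]. Its proof uses the cumulant recursion of [15].

***Lemma 2***

*For measurable $f\ge0$, there is a smallest supersolution $g[f]$. It satisfies $g[f]=f+q(\mathcal Kg[f])^2$ and*

$$\ln\mathbb E[e^{X(f)}]=m(g[f])\in[0,\infty]. \tag{10}$$

*Moreover, $g[zf]\le z\,g[f]$ for $0<z\le1$.*

***Proof of Lemma 2***

Let $g_1=f$ and $g_j=q\sum_{l=1}^{j-1}(\mathcal Kg_l)(\mathcal Kg_{j-l})$, and put $g[f]=\sum_{j\ge1}g_j$. By Tonelli's theorem, $g[f]$ solves the equation. Its partial sums satisfy $S_j\le f+q(\mathcal KS_{j-1})^2$, so by induction they lie below every supersolution. Also $g[zf]=\sum z^jg_j$, which gives the last assertion.

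By monotone convergence, it suffices to prove (10) for bounded $f$. If $4C_0z\|f\|_\infty\le1$, the constant $2z\|f\|_\infty$ is a supersolution for $zf$, so (9) applies to $g[zf]$. Since $\mathbb E[\mathcal E(u)]\le1$, the case $f=1$ shows that $\psi_c>0$.

For general bounded $f$, the drift in (9) satisfies $\frac12\int_0^1|u|^2dt\le2z\|f\|_\infty I$. It therefore satisfies $(\mathrm N_1)$ for small $z>0$. For these $z$, taking expectations gives

$$\sum_{j\ge0}\frac{z^j}{j!}\mathbb E[X(f)^j]=\exp\Big(\sum_{j\ge1}z^jm(g_j)\Big).$$

Both sides expand into power series with nonnegative coefficients, and the coefficients must agree. Hence the identity also holds at $z=1$, with values in $[0,\infty]$. □

The next lemma constructs the Bellman function. Fix $k>1/2$ and let

$$\mathcal C=\{(y,z):y>0,\ -c_-(k)y\le z\le c_+(k)y\}.$$

***Lemma 3***

*For $x\in[-c_-(k),c_+(k)]$, define*

$$\varphi(x)=x\Big(\frac12+\omega\cot\Big(\omega\ln\frac1{1-x}\Big)\Big),\qquad\varphi(0)=1,$$

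*and let $\Psi(y,z)=y\varphi(z/y)$. Then $\Psi$ is smooth on $\mathcal C$, has bounded gradient, and vanishes on the two boundary rays. For $v=(y,z)$ and $v'$ in $\mathcal C$,*

$$\nabla\Psi(v)\cdot(y^2,z^2)=\Psi(v)^2+k^2z^2, \tag{11}$$

$$\nabla\Psi(v)\cdot v'\ge\Psi(v')\ge0,\qquad\nabla\Psi(v)\cdot v=\Psi(v). \tag{12}$$

***Proof of Lemma 3***

Write $x=1-e^{-\ell}$ and $\zeta(\ell)=\frac12+\omega\cot\omega\ell$, so that $\varphi=x\zeta$. The range of $x$ corresponds to $-\alpha\le\omega\ell\le\pi-\alpha$. The singularity of $\varphi$ at $\ell=0$ is removable. Since $\cot\alpha=1/(2\omega)$, the function $\varphi$ vanishes at both endpoints.

For $\ell\ne0$,

$$\zeta'=-(\zeta^2-\zeta+k^2)<0,\qquad\zeta''=-2\omega\cot(\omega\ell)\,\zeta',\qquad\varphi'(x)=\zeta+(e^\ell-1)\zeta'.$$

Consequently,

$$x(1-x)\varphi'=\varphi-\varphi^2-k^2x^2 \tag{13}$$

and

$$\varphi''(x)=e^\ell(e^\ell+1)\,\zeta'\Big(1-\frac{\tanh(\ell/2)}{\ell/2}\cdot\omega\ell\cot\omega\ell\Big).$$

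For $0<|\omega\ell|<\pi$, we have $0<\tanh(\ell/2)/(\ell/2)<1$ and $\omega\ell\cot\omega\ell<1$. Hence $\varphi$ is concave, and so it is nonnegative.

With $x=z/y$, we have $\nabla\Psi=(\varphi-x\varphi',\varphi')$, which is bounded. Equation (11) is (13) multiplied by $y^2$. For $v'=(y',x'y')$, concavity gives

$$\nabla\Psi(v)\cdot v'=y'\big(\varphi(x)+(x'-x)\varphi'(x)\big)\ge y'\varphi(x'),$$

with equality when $x'=x$. □

***Proof of Proposition 1***

***Step 1. Nonnegative $\beta$***

We showed that $\psi_c>0$ in the proof of Lemma 2. For $0\le\beta<\psi_c$, take $p^\beta=\mathcal Kg[\beta]$. Equations (9) and (10) give the formula for $\mathcal E(u^\beta)$. Lemma 2 also gives

$$\beta\mathcal K1\le p^\beta\le(\beta/\gamma)\,p^\gamma\qquad(0\le\beta<\gamma<\psi_c), \tag{14}$$

which implies monotonicity.

***Step 2. Negative $\beta$***

Choose $\lambda\ge2|\beta|\sup q\mathcal K1$. The map

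$$\Gamma(p)=\mathcal R_\lambda\big(p+\lambda^{-1}(\beta+qp^2)\big)$$

is order preserving on the set

$$\beta\mathcal K1\le p\le0. \tag{15}$$

We have $\Gamma(0)\le0$, and $\Gamma(\beta\mathcal K1)\ge\beta\mathcal K1$ by (8). The iterates starting from zero therefore decrease to a fixed point $p^\beta$ satisfying (15). By (8), $1-\mathcal R_\lambda$ has inverse $1+\lambda\mathcal K$, and the fixed-point equation is equivalent to (4). Since $q(p^\beta)^2\le C_1:=\beta^2C_0$, equation (9) applies with $f=\beta$.

To identify the constant in (9), we show that $\mathbb E[\mathcal E(u^\beta)]=1$. Let $\delta=1/(4C_0)$. For a time interval $U$, put $g=C_11_U+\delta$. Then

$$q(\mathcal Kg)^2\le2C_1^2\,\sup(q\mathcal K1)\,\sup(\mathcal K1_U)+\delta/2.$$

The right side is at most $\delta$ for all sufficiently short $U$. Lemma 2 then gives $\mathbb E[\exp(\frac12\int_U|u^\beta|^2dt)]<\infty$. A stochastic exponential has mean one if the Novikov condition holds on each interval of a deterministic partition [2, Corollary 3.5.14]. Hence $\mathcal E(u^\beta)=e^{\beta I-\Lambda(\beta)}$.

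This identity determines $u^\beta$, so $p^\beta$ does not depend on $\lambda$. Monotonicity follows by comparing the iterates for two values of $\beta$ with a common $\lambda$.

***Step 3. Value and attainment***

Let $Z=\mathcal E(u^\beta)$. For admissible $u$, the entropy inequality and $\psi_c>0$ give $\mathbb E_{\mathbb Q(u)}[I]<\infty$. Moreover, $\Lambda(\beta)-J_\beta(u)$ is the relative entropy of $\mathbb Q(u)$ with respect to $Z\,d\mathbb P$. It is nonnegative and vanishes exactly when $u=u^\beta$.

Stop $u^\beta$ when $\int_0^t|u^\beta|^2ds$ reaches $j$. The stopped drifts are admissible, and their densities are conditional expectations of $Z$. Since $\beta<\psi_c$, these densities converge to $Z$ in $L^{1+\epsilon}$ for some $\epsilon>0$. Their entropies and their expectations of $I$ therefore converge, and $J_\beta$ tends to $\Lambda(\beta)$. The limiting entropy is finite, so $u^\beta$ is admissible exactly when it satisfies $(\mathrm N_1)$.

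In Model B, $I$ is a Brownian functional. By martingale representation, the bounded density proportional to $e^{\beta\min(I,j)}$ is a stochastic exponential. For $\beta>\psi_c$, the same stopping argument gives $\sup_uJ_\beta(u)\ge\ln\mathbb E[e^{\beta\min(I,j)}]$, which tends to infinity with $j$. □

Lemma 2 now gives the criterion used in the remaining proofs:

$$u^\beta\text{ satisfies }(\mathrm N_k)\iff k^2q(p^\beta)^2\text{ has a supersolution in }L^1(m). \tag{16}$$

***Proof of Proposition 2***

***Step 1. A candidate supersolution***

Let $-c_-(k)\psi_c<\beta<c_+(k)\psi_c$. Choose $0<\gamma<\psi_c$ with $(\gamma,\beta)\in\mathcal C$, and set

$$v=(p^\gamma,p^\beta),\qquad\mathbf g=(\gamma,\beta)+q\big((p^\gamma)^2,(p^\beta)^2\big).$$

Both components of $\mathbf g$ belong to $L^1(m)$, and $v=\mathcal K\mathbf g$. We have $p^\gamma\ge\gamma\mathcal K1>0$. By (14) and (15), the ratio $p^\beta/p^\gamma$ lies between $0$ and $\beta/\gamma$. Hence $v$ takes values in $\mathcal C$.

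Define $\eta=\nabla\Psi(v)\cdot\mathbf g$, which belongs to $L^1(m)$. By (11), and by (12) with $v'=(\gamma,\beta)$,

$$\eta\ge q\Psi(v)^2+k^2q(p^\beta)^2. \tag{17}$$

***Step 2. A concavity inequality***

We claim that

$$\mathcal K\eta\le\Psi(v). \tag{18}$$

We use a resolvent regularization, a device familiar from convexity inequalities for equations with memory [16]. By (8), $v=\mathcal R_\lambda v+\lambda^{-1}\mathcal R_\lambda\mathbf g$. Take the scalar product with $\nabla\Psi(v)$ at each point. Since $\mathcal R_\lambda$ has a nonnegative kernel, (12) gives

$$\Psi(v)\ge\mathcal R_\lambda\Psi(v)+\lambda^{-1}\nabla\Psi(v)\cdot\mathcal R_\lambda\mathbf g.$$

Apply the positive operator $\lambda\mathcal K$ and use (8) again:

$$\mathcal K\big(\nabla\Psi(v)\cdot\mathcal R_\lambda\mathbf g\big)\le\lambda\mathcal K(1-\mathcal R_\lambda)\Psi(v)=\mathcal R_\lambda\Psi(v).$$

The gradient is bounded and $\Psi(v)\in L^1(m)$. Letting $\lambda\to\infty$ in $L^1(m)$ proves (18).

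Since $\eta\ge0$, inequalities (17) and (18) show that $\eta$ is a supersolution for $k^2q(p^\beta)^2$. By (16), $\psi_\pm(k)\ge c_\pm(k)\psi_c$.

***Step 3. The upper bounds***

The bound $\psi_+\le\psi_c$ holds by definition. Suppose that $u=u^{-\psi}$ satisfies $(\mathrm N_1)$. We use a factorization of the type found in [17]:

$$e^{(\psi I+\Lambda(-\psi))/3}=\mathcal E(u)^{-1/3}=\mathcal E(-u)^{1/3}\Big(e^{\frac12\int_0^1|u|^2dt}\Big)^{2/3}.$$

The right side is integrable by Hölder's inequality. Hence $\psi\le3\psi_c$. □

For the examples, we need the differential form of the equations. Part (b) below is the classical linearization of a Riccati equation, as in [6].

***Lemma 4***

*Consider a single bridge.*

*(a) For $\beta<\psi_c$, the function $p=p^\beta$ solves*

$$-p'=-hp+qp^2+\beta\quad\text{on }(0,1). \tag{19}$$

*If $u^\beta$ satisfies $(\mathrm N_k)$, there is a finite function $D\ge k^2(p-\beta\mathcal K1)\ge0$ with*

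$$-D'=-hD+q(D^2+k^2p^2)\quad\text{on }(0,1). \tag{20}$$

*(b) For $\psi\ge0$, the equation $w_t=1-\psi\int_t^1q_s(\mathcal Kw)_s\,ds$ has a unique continuous solution, which is jointly continuous in $(t,\psi)$. We have $\psi<\psi_c$ if and only if $w>0$ on $[0,1]$. In that case, $p^\psi=\psi\mathcal Kw/w$ and $qp^\psi=w'/w$.*

*(c) We have $\psi_c\ge\big(\int_0^1q\,\mathcal K1\,dt\big)^{-1}$.*

***Proof of Lemma 4***

For $f\in L^1(m)$, we have $m_t(\mathcal K|f|)_t\le m(|f|)$. Thus $\mathcal Kf$ is finite and locally absolutely continuous on $(0,1)$, with $(\mathcal Kf)'=h\mathcal Kf-f$. This proves (a), with $D=\mathcal Kg[k^2qp^2]$.

In (b), Picard iteration converges locally uniformly in $\psi$, because $|q\mathcal Kw|_s\le C\sup_{[s,1]}|w|$. Let $(t_0,1]$ be the largest interval of this form in $[0,1]$ on which $w>0$. There, $\tilde p=\psi\mathcal Kw/w$ solves (19) with $\beta=\psi$ and is $O(1-t)$ near $t=1$. Hence it solves (4) on that interval.

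If $w>0$ on $[0,1]$, then $\psi+q\tilde p^2$ is a bounded supersolution for $\psi$. Positivity of $w$ persists for slightly larger $\psi$, so $\psi<\psi_c$.

Conversely, let $\psi<\psi_c$. The function $\psi+q\tilde p^2$, extended by $+\infty$ on $(0,t_0]$, is a supersolution. Hence on $(t_0,1)$,

$$0\le\tilde p-p^\psi\le\mathcal K\big(2q\tilde p\,(\tilde p-p^\psi)\big).$$

Since $q\tilde p$ is bounded on $[t_1,1)$ for each $t_1>t_0$, Gronwall's inequality gives $p^\psi=\tilde p$. Suppose that $w_{t_0}=0$. Then, just to the right of $t_0$, we have $p^\psi_t\ge c/(t-t_0)$ and $m_t\ge c(t-t_0)$ for some $c>0$. This contradicts $m(q(p^\psi)^2)<\infty$.

Finally, $0<w\le1$ on $(t_0,1]$, so $w_{t_0}\ge1-\psi\int_0^1q\,\mathcal K1\,dt$. This proves (c). □

***Proof of Proposition 3***

***Step 1. A burst of noise***

For the family (6),

$$q_t=\frac{\varepsilon}{1-t}+\frac1\varepsilon\chi\Big(\frac{1/2-t}{\varepsilon}\Big),\qquad(\mathcal K1)_t=\frac{1-t}{1+r}.$$

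Set $\mu=1/(2+2r)$. Lemma 4(c) gives $\liminf_{\varepsilon\to0}\psi_c\ge1/\mu$.

Fix $\beta$ such that $\theta=\beta\mu$ satisfies $\theta<1$ and $\theta\notin[-c_-(k),c_+(k)]$. Then $\beta<\psi_c$ for small $\varepsilon$. We show that $u^\beta$ violates $(\mathrm N_k)$ for all small $\varepsilon$.

First, $p^\beta_{1/2}\to\theta$. For $\beta>0$, this holds because $w\to1$ uniformly on $[1/2,1]$. For $\beta<0$, equations (4) and (15) give $p^\beta-\beta\mathcal K1=O(\varepsilon)$ on $[1/2,1)$.

Suppose that $(\mathrm N_k)$ holds along a sequence $\varepsilon\to0$. Put $t=1/2-\varepsilon\tau$ for $0\le\tau\le1$, and let $\vartheta=\arctan D\in[0,\pi/2)$. Equations (19) and (20) become

$$\frac{dp}{d\tau}=\chi p^2+O(\varepsilon)(1+p^2),\qquad\frac{d\vartheta}{d\tau}=\chi\big(\sin^2\vartheta+k^2p^2\cos^2\vartheta\big)+O(\varepsilon)(1+p^2).$$

Pass to a subsequence along which the initial value of $\vartheta$ converges. Write $\xi=\int_0^\tau\chi(s)\,ds\in[0,1]$. Since $\theta<1$, continuous dependence shows that $p$ converges uniformly to $z(\xi)=\theta/(1-\theta\xi)$. Likewise, $\vartheta$ converges to a solution of

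$$\frac{d\bar\vartheta}{d\xi}=\sin^2\bar\vartheta+k^2z^2\cos^2\bar\vartheta,\qquad0\le\bar\vartheta\le\frac\pi2\quad\text{on }[0,1]. \tag{21}$$

Choose $\xi_*\in(0,1)$ such that $\theta\xi_*$ equals $c_+(k)$ or $-c_-(k)$, and let $y(\xi)=1/(\xi_*-\xi)$. On $[0,\xi_*)$, we have $y'=y^2$ and $z'=z^2$. The ratio

$$\frac zy=1-\frac{1-\theta\xi_*}{1-\theta\xi}$$

moves monotonically from $\theta\xi_*$ to $0$, so $(y,z)\in\mathcal C$. By (11), $\arctan\Psi(y,z)$ solves the differential equation in (21). It starts at zero and tends to $\pi/2$ as $\xi\uparrow\xi_*$, because $\varphi(0)=1$.

By comparison, $\bar\vartheta(\xi_*)\ge\pi/2$. But $\bar\vartheta$ is strictly increasing and $\xi_*<1$, which contradicts (21).

Hence $\limsup_{\varepsilon\to0}\psi_\pm(k)\le c_\pm(k)/\mu$. Together with the lower bound on $\psi_c$ and Proposition 2, this proves (a).

***Step 2. Fast reversion***

Now $q=h/2$, $\mathcal Kh=1$, and $m(h)=a$. If $|p^\beta|\le1$, then $h$ is an integrable supersolution for $q(p^\beta)^2$, so $(\mathrm N_1)$ holds.

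For $0\le\beta\le r/2$, the function $h$ is also a supersolution for $\beta$. Thus $\psi_c\ge r/2$, and $p^\beta\le1$ for $0\le\beta<r/2$.

For $-3r/2\le\beta<0$, we have $p^\beta>-1$ on $(0,1)$. Indeed, $p^\beta$ tends to zero at $t=1$, so its derivative would be nonnegative at the last time it equals $-1$. At that time, however, (19) gives $-p'=3h/2+\beta>0$. Therefore

$$\psi_+\ge r/2,\qquad\psi_-\ge3r/2. \tag{22}$$

Fix $\delta>0$ and suppose that $\beta=(1+\delta)r/2<\psi_c$. For $0<t\le\delta/(2+2\delta)$, equation (19) gives

$$-p'=\frac h2\big((p-1)^2-1+(1+\delta)(1-t)\big)\ge\frac r2\Big((p-1)^2+\frac\delta2\Big).$$

A finite function can satisfy this inequality only on an interval of length at most $2\pi/(r\sqrt{\delta/2})$. This is a contradiction for large $r$. Hence $2\psi_c/r\to1$, and (b) follows from (22) and (5).

***Step 3. The strict gap***

For any single bridge, (19) with $\beta=\psi$ implies $-p'\ge qp^2/2+\psi-h^2/(2q)$. For large $\psi$, this has no finite solution on $[1/4,1/2]$. Thus $\psi_c<\infty$, and $\psi_-<\infty$ by (5).

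Suppose that $0<\psi<\psi_c$ and that $u^\psi$ satisfies $(\mathrm N_1)$. By (19) and (20), the ratio $\nu=D/p\ge0$ satisfies

$$-\nu'=qp(\nu^2-\nu+1)-\psi\nu/p.$$

Let $\Theta(\nu)=\int_0^\nu(x^2-x+1)^{-1}dx$, so that $\Theta(\infty)=4\pi/(3\sqrt3)$. Divide the equation by $\nu^2-\nu+1$, which is at least $\nu$, and integrate. For $0<T<1$, we obtain the necessary condition

$$\Theta(\nu_T)+\int_0^T\Big(qp-\frac\psi p\Big)dt\le\frac{4\pi}{3\sqrt3}. \tag{23}$$

Choose $T<1$ such that $w\ge1/2$ on $[T,1]$ for all $\psi\in[0,\psi_c]$. Since $qp=w'/w\ge0$ and $\psi/p\le1/\mathcal K1$, inequality (23) gives

$$\min_{[0,1]}w\ge\frac12\exp\Big(-\frac{4\pi}{3\sqrt3}-\int_0^T\frac{dt}{(\mathcal K1)_t}\Big)>0\qquad(0<\psi<\psi_+).$$

By continuity, the same bound holds at $\psi=\psi_+$. Lemma 4(b) then gives $\psi_+<\psi_c$. □

***Proof of Corollary 1***

For constant $r$, we have $\mathcal K(1-t)^j=(1-t)^{j+1}/(j+1+r)$. If $\sigma$ is also constant, it follows that

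$$w_t=W(\kappa(1-t)),\qquad\kappa=\frac{r\sigma^2\psi}{2},\qquad W(x)=\sum_{j\ge0}\frac{(-x)^j}{j!\,(1+r)(2+r)\cdots(j+r)}. \tag{24}$$

Up to a constant factor, $x^{r/2}W(x)$ is the Bessel function of order $r$ evaluated at $2\sqrt x$. The first positive zero of $W$ is therefore $j_r^2/4$, and Lemma 4(b) gives $\psi_c=j_r^2/(2r\sigma^2)$.

For variable $\sigma$, note that $\mathcal K$ and $m$ do not depend on $\sigma$, while $g[\psi]$ increases with $q$. This gives the lower bound on $\psi_c$. Condition (7) then follows from Proposition 2. The last assertion follows from (5) and Proposition 3(c) with constant $\sigma$. □

***Verification of the case $\psi=15$ in Section 4***

Suppose that $u^{15}$ satisfies $(\mathrm N_1)$, and apply (23) with $T=1/2$. We have $\psi/p=h-(\ln\mathcal Kw)'$ and $(\mathcal Kw)_t=(1-t)|W'(\kappa(1-t))|$. Hence

$$\int_0^{1/2}\Big(qp-\frac\psi p\Big)dt=\ln\frac{W(\kappa/2)\,|W'(\kappa/2)|}{2^{1+r}\,W(\kappa)\,|W'(\kappa)|}.$$

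The lower bound on $D$ in Lemma 4(a) gives

$$\nu_{1/2}\ge1-\frac{W(\kappa/2)}{(1+r)|W'(\kappa/2)|}.$$

Here $\kappa=2.80049\ldots$. The alternating series (24) and its derivative, summed through $j=8$, give

$$0<W(\kappa)<0.0244,\quad|W'(\kappa)|<0.169,\quad0.367<W(\kappa/2)<0.368,\quad|W'(\kappa/2)|>0.334.$$

The integral therefore exceeds $2.20$, and $\nu_{1/2}>0.35$. Since $\Theta$ is increasing and $\Theta(x)\ge x$ on $[0,1]$, the left side of (23) exceeds $2.55$. The right side is less than $2.42$, a contradiction. □
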